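# Honest Simultaneous Intervals for Small Area Means and Ranks: A Sharp Threshold for Borrowing Strength in the Fay–Herriot Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian credible sets for the overall ranking of small areas can be far smaller than the frequentist confidence sets in current use, but they need not cover at every parameter value. We determine how much of the gain is available to intervals that must. We require simultaneous coverage for every vector of $m$ normal means. We evaluate size as $m\to\infty$ under a Fay–Herriot model with unknown model variance $A>0$, leverages of order $1/m$, and known sampling variances $D_i$ bounded away from zero and infinity.

For all but $o(m)$ areas, the shortest possible half-length for the mean is $\{c(A/D_i)+o(1)\}\sqrt{2D_i\log m}$, where $c$ is an explicit function with two phase transitions. This agrees with the Bayes half-length if and only if $A/D_i\ge0.691\ldots$. When the regression means are widely spread and locally uniform, the same constant governs rank intervals. When they are bounded, we find the exact power of $m$ in the number of ranks that a typical interval can exclude. With equal variances, this power matches the Bayes power exactly when $A/D$ reaches the same threshold. The attaining procedures have finite-sample coverage and need no knowledge of the model parameters.

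*Keywords:* Fay–Herriot model; Hermite functions; honest confidence sets; phase transition; ranking; small area estimation

## 1 Introduction

Statistical agencies publish rankings of states, counties and other small areas, and these rankings influence the allocation of resources. A statement of uncertainty for a ranking should hold for all areas at once. Klein, Wright and Wieczorek (2020), hereafter KWW, and Mogstad, Romano, Shaikh and Wilhelm (2024), hereafter MRSW, gave such statements. Their intervals are valid whatever the true means are, but they use no covariates and are often very wide.

Chatterjee, Datta, Hou and Mandal (2024) obtained much smaller sets from the Fay–Herriot model, which borrows strength across areas. Their comparison changes two things together, because a credible set also gives a weaker guarantee: it covers on average over the linking model. An agency choosing between the two approaches needs to know how much of the improvement comes from better use of the data, and how much from the weaker guarantee.

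**Example 1.1** (*Ranking areas by median income*). Let $\theta_i$ be the median income of area $i$. Let $\check r_i$ be its rank in increasing order, with ties broken by index. A survey provides
$$Y_i\mid\boldsymbol\theta\overset{ind}{\sim}N(\theta_i,D_i),\qquad i=1,\dots,m,\tag{1}$$
where $D_i=\sigma_i^2$ is known. Fix $\alpha\in(0,1)$. We call closed intervals for the $\theta_i$, or for the $\check r_i$, *honest* if they cover simultaneously with probability at least $1-\alpha$ for every $\boldsymbol\theta\in\mathbb R^m$.

An earlier census supplies covariates $\mathbf x_i$, and the linking model of Fay and Herriot (1979) is
$$\theta_i\overset{ind}{\sim}N(\mu_i,A),\qquad\mu_i=\mathbf x_i^T\boldsymbol\beta.\tag{2}$$
The agency wants intervals that are honest even if (2) is false, and as short as possible if (2) is true. Write
$$L=\log m,\qquad\ell=\sqrt{2L},\qquad a_i=A/D_i,\qquad\rho_i=A/(A+D_i).$$
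To first order, the KWW interval for $\theta_i$ has half-length $\sigma_i\ell$. The Cartesian credible set with known $(\boldsymbol\beta,A)$ has half-length $\sqrt{\rho_i}\,\sigma_i\ell$. ∎

We solve the agency's problem to first order, for all but a vanishing fraction of the areas. We assume that the $D_i$ are bounded above and below and that the leverages are $O(1/m)$. For $a>0$ put $\rho=a/(1+a)$, define $s>0$ by $\sinh^2s=1/(2a)$, and let
$$c(a)^2=\rho\max_{0\le u\le s}\frac{1-u/(2s)}{1-\tanh s\,\tanh u},\qquad b(a)^2=a\,\frac{\tanh2s}{2s}.\tag{3}$$
The optimal honest half-length is $c(a_i)\sigma_i\ell$. If the shrinkage factor $D_i/(A+D_i)$ is at most $0.591\ldots$, the whole Bayesian gain is compatible with honesty. If it is larger, no honest procedure recovers the whole gain. We obtain equally exact answers for ranks in two regimes, according to whether the regression means are widely dispersed or nearly constant on the scale $\ell$.

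The threshold has a simple explanation. With no assumption on the distribution of the random effects, the data can verify its tail out to distance $b(a)\sigma\ell$. Beyond that distance the tail can be deleted, or inflated by a power of $m$, without detection. The Bayes interval relies on the tail out to $\sqrt\rho\,\sigma\ell$. Its length can therefore be justified exactly when $b(a)\ge\sqrt\rho$.

Section 2 reviews earlier work. Section 3 constructs the intervals, Section 4 states their optimality, and Section 5 concludes. All proofs are in the Supplement.

## 2 Simultaneous inference for small areas: a review

### 2.1 The KWW and MRSW approaches

KWW start from simultaneous intervals for the means and order two areas when their intervals are disjoint. MRSW and Al Mohamad, Goeman and van Zwet (2022) use simultaneous intervals for pairwise differences. With equal variances, KWW and the single-step MRSW method both order two areas when $|Y_i-Y_j|$ exceeds $(2+o(1))\sigma\ell$. Other valid constructions include those of Al Mohamad et al. (2017) and Chandra and Xie (2025). To our knowledge, the best width attainable under (2) has not been determined.

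### 2.2 Borrowing strength under a coverage constraint

Empirical Bayes intervals (Morris, 1983; Armstrong, Kolesár and Plagborg-Møller, 2022) guarantee average coverage. Yu and Hoff (2018) and Burris and Hoff (2020) borrow strength while keeping exact coverage for each area separately. Ignatiadis and Wager (2022) and Petrou-Zeniou (2026) cover posterior quantities, such as conditional means, when the prior is unknown.

For simultaneous coverage of the $\theta_i$ themselves, Armstrong et al., citing Cai, Low and Ma (2014), note that the unshrunk intervals cannot be substantially improved. Our results agree that the order $\sqrt{\log m}$ cannot change, and they identify the constant.

### 2.3 Sources of the technique

The link between honest adaptation and testing is classical (Low, 1997). Checking a restriction on nuisance parameters before using it follows Berger and Boos (1994); see also Zrnic and Fithian (2024). Our product statistics are of the betting type used by Waudby-Smith and Ramdas (2024). Pairing polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

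The closest calculation is the detection boundary for a sparse normal component (Donoho and Jin, 2004; Cai, Jeng and Jin, 2011). There the rest of the mixture is held fixed. Here it may be rearranged to conceal the component, and this freedom determines the threshold.

## 3 The proposed framework

### 3.1 A fitted linking model

Let $m\ge3$, and let $\mathbf X$ be the design matrix. Split the areas into two halves with sizes differing by at most one and design matrices $\mathbf X_1,\mathbf X_2$. Choose the split to maximize the smallest eigenvalue of $(\mathbf X^T\mathbf X)^{-1}\mathbf X_k^T\mathbf X_k$ over $k=1,2$. Any other split that does not depend on $\mathbf Y$ would also give honest intervals.

For each half $S$, compute a least squares estimate $\hat{\boldsymbol\beta}$ from the *other* half. Let $\hat A$ be the smallest positive multiple of $1/m$ that exceeds the average of $(Y_j-\mathbf x_j^T\hat{\boldsymbol\beta})^2-D_j$ over that other half. For $i\in S$ set
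$$\hat\mu_i=\mathbf x_i^T\hat{\boldsymbol\beta},\qquad e_i=(Y_i-\hat\mu_i)/\sigma_i,\qquad\hat a_i=\hat A/D_i.$$
Let $\hat p_i$ be the $N(0,1+\hat a_i)$ density. Below, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, so that $(f*\phi)(v)=\mathbb Ef(v+Z)$.

### 3.2 Intervals for the means

Put $K=(4/\alpha)\log(8/\alpha)$. Let $h_i$ be the smallest positive integer for which some measurable $f_i$ satisfies
$$|f_i|\le1,\qquad m\int(f_i+f_i^2)\hat p_i\le1/L,$$
$$(f_i*\phi)(v)\ge K\,1\{|v|>h_i\}\,\mathbb P(|v+Z|\le L^{1/4})\quad\text{for all }v.\tag{4}$$
These are convex constraints on $f_i$. If there is no such integer, set $h_i=\infty$ and $f_i=0$. One choice of $f_i$ is fixed in advance for each of the countably many values of $\hat A$.

Start from the Bonferroni interval $Y_i\pm\sigma_i\Phi^{-1}(1-\alpha/(4m))$. Intersect it with $\hat\mu_i\pm h_i\sigma_i$ if
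$$|e_i|\le L^{1/4}\quad\text{and}\quad W_S:=\prod_{j\in S}\{1-f_j(e_j)\}\ge1/2.$$
Call the result $\hat{\mathcal I}_i$. The statistic $W_S$ tests whether the shortened intervals would make too many errors.

### 3.3 From means to ranks

Put $z=\sqrt{2\log(4m^2/\alpha)}$ and $k_i=\#\{j:|Y_j-Y_i|\le z(\sigma_i+2\sigma_j)\}$. For $d=1,\dots,m$, let $q_d(k)$ be the smallest integer $q$ such that $\mathbb P\{\mathrm{Bin}(k,\Phi(-d))>q\}\le\alpha/(4m^3)$. Define the nondecreasing functions
$$F_i^-(x)=\max_d\big[\#\{j:Y_j+d\sigma_j\le x\}-q_d(k_i)\big],$$
$$F_i^+(x)=\min_d\big[\#\{j:Y_j-d\sigma_j\le x\}+q_d(k_i)\big].$$
Let $[l_i,u_i]$ be $\hat{\mathcal I}_i$ computed with $\alpha/2$ in place of $\alpha$. Our first rank interval is $\hat{\mathcal R}_i^{(1)}=[F_i^-(l_i),F_i^+(u_i)]$. It is empty if $[l_i,u_i]$ is.

### 3.4 Excluding the extreme ranks

For each half $S$ and each $r=1,\dots,m$, find the largest integer $h\in[0,m]$, if any, for which there are functions $f_j$, $j\in S$, with
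$$|f_j|\le\tfrac12,\quad(f_j*\phi)(v)\le\frac{1\{\sigma_jv>h\}}r\ \text{ for all }v,\quad\sum_{j\in S}\int f_j\hat p_j\ge L^2,\quad\sum_{j\in S}\int f_j^2\hat p_j\le1.\tag{5}$$
Again one choice is fixed for each value of $\hat A$. If $\prod_{j\in S}\{1+f_j(e_j)\}\ge24m/\alpha$, *declare* that at least $r$ of the means exceed $\tau=\min_{j\in S}\hat\mu_j+h$.

Put $z_r=\sqrt{2\log\{4r(1+L)/\alpha\}}$. For each declared pair $(r,\tau)$, remove the top $r$ ranks from every area with $Y_i\le\tau-z_r\sigma_i$. Apply the same steps to $-\mathbf Y$ to remove bottom ranks. The remaining ranks span our second interval $\hat{\mathcal R}_i^{(2)}$.

**Proposition 3.1.** *Under (1) alone, each of the families $(\hat{\mathcal I}_i)$, $(\hat{\mathcal R}_i^{(1)})$ and $(\hat{\mathcal R}_i^{(2)})$ is honest.*

## 4 Optimality in the triangular Fay–Herriot framework

Following Chatterjee et al. (2024), we work with a triangular array in which $\mathbf X$, $\boldsymbol\beta$ and the $D_i$ may change with $m$. Probabilities in this section refer to (1) and (2) jointly. A property holds *for most areas* if the number of areas for which it fails is $o_P(m)$.

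**Assumption-A.** The variance $A>0$ and the number of covariates are fixed. There are constants with $0<D_*\le D_i\le D^*<\infty$. The matrix $\mathbf X$ has full column rank, and its largest leverage is $O(1/m)$.

### 4.1 The means

**Theorem 4.1.** *Under Assumption-A, the following hold for every $\varepsilon\in(0,1/2)$.*

*(a) For most areas, $\hat{\mathcal I}_i\subset\mu_i\pm\{c(a_i)+\varepsilon\}\sigma_i\ell$.*

*(b) Let $(\mathcal I_i)$ be any honest intervals for the means, possibly depending on $(\boldsymbol\beta,A)$. With probability at least $1-\alpha-o(1)$, all but $\varepsilon m$ areas satisfy $\mathcal I_i\supset\mu_i\pm\{c(a_i)-\varepsilon\}\sigma_i\ell$.*

*(c) Let $a_+=0.691\ldots$ and $a_-=0.2196\ldots$ be the values of $a$ at which $s\tanh s$ equals $1/2$ and $1$. Then $1/2<c(a)<1$ for all $a>0$, and*
$$c(a)=\sqrt\rho\ \text{ if }a\ge a_+,\qquad c(a)>\sqrt\rho\ \text{ if }a<a_+,\qquad c(a)=\tfrac12\sqrt{1+\rho}\ \text{ if }a\le a_-.$$

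Part (b) says that, to first order, every honest competitor contains the proposed interval for nearly all areas. The probability $1-\alpha$ cannot be raised, since an honest procedure may return empty intervals with probability $\alpha$. Each $\hat{\mathcal I}_i$ lies inside a Bonferroni interval, so the exceptional areas do not affect the average length to first order.

### 4.2 Ranks when the regression means are dispersed

Let $M(x)=\#\{j:\mu_j\le x\}$ and $n_i=\frac12\#\{j:|\mu_j-\mu_i|\le\ell\}$.

**Assumption-B.** For every real $t$ and every $\varepsilon>0$, most areas satisfy $n_i\ge1/\varepsilon$ and $|M(\mu_i+t\ell)-M(\mu_i)-tn_i|\le\varepsilon n_i$.

For example, this holds if the $\mu_i$ are equally spaced, with a spacing much larger than $\ell/m$ and much smaller than $\ell$.

**Theorem 4.2.** *Under Assumption-A and Assumption-B, the following hold for every $\varepsilon\in(0,1/2)$.*

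*(a) For most areas, $\hat{\mathcal R}^{(1)}_i\subset M(\mu_i)\pm\{c(a_i)+\varepsilon\}\sigma_in_i$.*

*(b) For any honest rank intervals $(\mathcal R_i)$, with probability at least $1-\alpha-o(1)$, all but $\varepsilon m$ areas satisfy $\mathcal R_i\supset M(\mu_i)\pm\{c(a_i)-\varepsilon\}\sigma_in_i$.*

With equal variances, the KWW and single-step MRSW intervals have half-width $(2+o(1))\sigma n_i$ for most areas, by (S.9). They are therefore too wide by the factor $2/c(A/D)$, which lies between two and four.

### 4.3 Ranks when the regression means are bounded

**Assumption-C.** We have $\max_i\mu_i-\min_i\mu_i=o(\ell)$. Also, $\liminf m^{-1}\#\{i:D_i\le D_*+\delta\}>0$ for every $\delta>0$.

The first condition covers the model with only an intercept, and bounded covariates with fixed $\boldsymbol\beta$. In this regime a typical honest interval contains almost all ranks, and the question is how many it can exclude. Put
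$$t_*=\sqrt{D_*}\;b(A/D_*),\qquad\gamma_i=\min\{\rho_i,\ t_*^2/D_i\}.$$

**Theorem 4.3.** *Under Assumption-A and Assumption-C, the following hold for every $\varepsilon>0$.*

*(a) For most areas, $\hat{\mathcal R}^{(2)}_i\subset[m^{\gamma_i-\varepsilon},\,m-m^{\gamma_i-\varepsilon}]$.*

*(b) For any honest rank intervals $(\mathcal R_i)$, with probability at least $1-\alpha-o(1)$, all but $\varepsilon m$ areas satisfy $\mathcal R_i\supset[m^{\gamma_i+\varepsilon},\,m-m^{\gamma_i+\varepsilon}]$.*

Thus $m^{\gamma_i+o(1)}$ is the size of the largest top group from which a typical area can be excluded. The exponent involves $D_*$ because the most precisely measured areas verify the tail on behalf of the others.

For comparison, take equal variances with $A<3D$. Since $\max_j|Y_j-\mu_j|\sim\sqrt{A+D}\,\ell<2\sigma\ell$, KWW and single-step MRSW give most areas the trivial interval $[1,m]$.

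### 4.4 Comparison with the Bayes solution

**Proposition 4.1.** *Suppose $(\boldsymbol\beta,A)$ is known, and simultaneous coverage is required only on average over (2). Then the attainable limits and the lower bounds in parts (a) and (b) of Theorems 4.1–4.3 hold with $\sqrt{\rho_i}$ in place of $c(a_i)$, and $\rho_i$ in place of $\gamma_i$.*

We have $b(a)^2/\rho=1/(2s\tanh s)$. With equal variances, all three problems therefore have the same answer: honest intervals attain the Bayes limit if and only if $A/D\ge a_+$. Table 1 gives values computed from (3).

**Table 1.** Limits with equal variances. The KWW constant is 1 for means and 2 for ranks.

| $A/D$ | 0.1 | 0.2 | 0.5 | 0.691 | 1 | 4 |
|---|---|---|---|---|---|---|
| Honest constant $c$ | 0.522 | 0.540 | 0.596 | 0.639 | 0.707 | 0.894 |
| Bayes constant $\sqrt\rho$ | 0.302 | 0.408 | 0.577 | 0.639 | 0.707 | 0.894 |
| Honest exponent $\gamma$ | 0.032 | 0.080 | 0.267 | 0.409 | 0.500 | 0.800 |
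| Bayes exponent $\rho$ | 0.091 | 0.167 | 0.333 | 0.409 | 0.500 | 0.800 |

## 5 Summary and conclusions

We have separated the two sources of the Bayesian advantage for simultaneous intervals in the Fay–Herriot model. When shrinkage is moderate, the first-order advantage comes entirely from better use of the data, and it is available with a frequentist guarantee. When shrinkage is strong, a part of it, quantified by (3), depends on a feature of the linking model that the data cannot verify.

The size statements are asymptotic and concern all but $o(m)$ areas. The constructions were designed to attain the limits, and we make no claim about their numerical performance at $m=51$. Second-order terms, areas with extreme residuals, and estimated sampling variances remain to be studied.

---

# Supplementary Materials

## S.1 Finite-sample coverage

**Proof of Proposition 3.1.** Fix $\boldsymbol\theta$ and put $Z_i=(Y_i-\theta_i)/\sigma_i$. Conditionally on the data outside a half $S$, the functions $f_j$ are fixed. The $e_j$, $j\in S$, are then independent $N(w_j,1)$, where $w_j=(\theta_j-\hat\mu_j)/\sigma_j$.

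*Means.* The Bonferroni intervals fail with probability at most $\alpha/2$. Working conditionally, let
$$\Pi=\sum_{j\in S}1\{|w_j|>h_j\}\,\mathbb P(|w_j+Z|\le L^{1/4}).$$
By (4), $W_S\ge0$ and $\mathbb EW_S\le e^{-K\Pi}$. The union bound and Markov's inequality show that shortening causes an error in $S$ with probability at most $\min\{\Pi,2e^{-K\Pi}\}\le\alpha/4$. Adding the two halves gives the claim.

*First rank procedure.* It suffices to show that, for every $\boldsymbol\theta$,
$$\mathbb P_{\boldsymbol\theta}\{F_i^-(\theta_i)\le\check r_i\le F_i^+(\theta_i)\text{ for all }i\}\ge1-\alpha/m.\tag{S.1}$$
Let $H_i=\{j:|\theta_j-\theta_i|\le z\sigma_j\}$, a nonrandom set. Except with probability $\alpha/(2m)$, all $|Z_j|\le z$. On that event $|H_i|\le k_i$, and
$$\#\{j:Y_j+d\sigma_j\le\theta_i\}\le\#\{j:\theta_j<\theta_i\}+\#\{j\in H_i:Z_j\le-d\},$$
$$\#\{j:\theta_j\le\theta_i\}\le\#\{j:Y_j-d\sigma_j\le\theta_i\}+\#\{j\in H_i:Z_j>d\}.$$
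The last terms are $2m^2$ binomial counts in all. Except with probability $\alpha/(2m)$, each is at most $q_d(|H_i|)$. Since $q_d$ is nondecreasing, (S.1) follows.

*Second rank procedure.* If the statement to be declared is false, fewer than $r$ indices $j\in S$ have $\sigma_jw_j>h$. By (5), the product then has conditional mean at most $(1+1/r)^r<3$. Hence some false declaration is made with probability at most $2m\cdot\alpha/(8m)=\alpha/4$.

Except with probability $\sum_{k\le m}e^{-z_k^2/2}\le\alpha/4$, for every $k$ the area that is $k$-th from the top has $Z_i\ge-z_k$. Outside these two exceptional events, an area in the top $r$ satisfies $Y_i>\tau-z_r\sigma_i$ for every declared $(r,\tau)$. So no true rank is removed at the top. The bottom ranks contribute a further $\alpha/2$. ∎

## S.2 A Hermite expansion of the model

In Sections S.2–S.4 the sampling variance is one, and $a$ ranges over a fixed compact subset of $(0,\infty)$. Constants $C$ and terms $o(1)$ are uniform over this set. Write $b=b(a)$, $c=c(a)$ and $N=L/(2s)$, so that $e^{2sN}=m$. Let $g$ and $p$ be the $N(0,a)$ and $N(0,1+a)$ densities.

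The Hermite functions $\psi_k$ form an orthonormal basis of $L^2(\mathbb R)$, and $\psi_k(x)$ is $e^{-x^2/2}$ times a polynomial of degree $k$. We use three standard facts (Szegő, 1975; Indritz, 1961). The first is $|\psi_k|\le\pi^{-1/4}$. The second is the recurrence $x\psi_k=\sqrt{k/2}\,\psi_{k-1}+\sqrt{(k+1)/2}\,\psi_{k+1}$. The third is Mehler's formula: for $u>0$,
$$\sum_ke^{-uk}\psi_k(x)\psi_k(w)=\frac{\exp\{-\frac12(x^2+w^2)\coth u+xw/\sinh u\}}{\sqrt{\pi(1-e^{-2u})}}.$$
The recurrence gives $\int x^2\psi_k^2=k+\frac12$. By Cauchy–Schwarz, $\int|\psi_k|\le C\sqrt{k+1}$.

Note that $\cosh2s=1/\rho$. Put
$$\kappa_1^2=\frac{\tanh s}\rho=\frac1{2sb^2},\qquad\kappa_2^2=\frac{\tanh2s}2,$$
and let $\xi_k(v)=\sqrt{\kappa_1}\,\psi_k(\kappa_1v)$ and $\zeta_k(y)=\sqrt{\kappa_2}\,\psi_k(\kappa_2y)$. We have $\kappa_1\kappa_2=\sinh s$, $\kappa_2^2\coth s=(1+\rho)/2$ and $\kappa_2^2\tanh s=1/\{2(1+a)\}$. Comparing exponents in Mehler's formula gives
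$$\frac{g(v)\phi(y-v)}{\sqrt{p(y)}}=C_0\sum_ke^{-sk}\xi_k(v)\zeta_k(y),\qquad\sum_ke^{-2sk}\zeta_k^2=C_1p,\tag{S.2}$$
where $C_0$ and $C_1$ are positive continuous functions of $a$. It also gives, for $u,\lambda>0$,
$$\sum_ke^{-2u(k-\lambda N)}\xi_k(t\ell)^2=\frac{\kappa_1\,m^{\{\lambda u-(t/b)^2\tanh u\}/s}}{\sqrt{\pi(1-e^{-4u})}}.\tag{S.3}$$

Define
$$J_\lambda(t)=\frac1{2s}\max_{u\ge0}\{(t/b)^2\tanh u-\lambda u\},\qquad J_*(t)=\frac1{2s}\max_{0\le u\le s}\{(t/b)^2\tanh u-u\}.$$
The maximizer in $J_\lambda$ is $0$ if $|t|\le b\sqrt\lambda$, and otherwise solves $|t|=b\sqrt\lambda\cosh u$. Thus $J_*\le J_1$, with equality for $|t|\le b\cosh s$. Let
$$\Psi(t)=1-\frac{t^2}\rho+J_*(t)=\max_{0\le u\le s}\Big\{1-\frac u{2s}-\frac{t^2}\rho(1-\tanh s\tanh u)\Big\}.$$
Define $\Psi_1$ in the same way, with $J_1$ in place of $J_*$. Both decrease in $t^2$ at rate at least $1-\tanh s$. By (3), $c$ is the positive root of $\Psi$.

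**Proof of Theorem 4.1(c).** We have $\Psi(b)=1-1/(2s\tanh s)$, so $c\le b$ exactly when $s\tanh s\le1/2$. Also $c^2=\rho\{1+J_*(c)\}$, and $J_*(c)>0$ exactly when $c>b$. Since $s$ decreases in $a$, this proves the statements about $a_+$.

Next, $\Psi(b\cosh s)=\frac12-1/(2s\tanh s)$, so $c\ge b\cosh s$ exactly when $s\tanh s\ge1$. The maximizer is then $u=s$, which gives $c^2=\frac12\rho\cosh^2s=(1+\rho)/4$.

Finally, (3) gives $(1+\rho)/4\le c^2\le\rho\cosh^2s=(1+\rho)/2$ for all $a$. ∎

Put $\Lambda_\lambda=\sum_{k<\lambda N}\xi_k^2$ and $Q_\lambda(v)=\Lambda_{\lambda/2}(v/\sqrt2)$.

**Lemma S.1.** *Statements (i)–(iii) hold uniformly for bounded $t$, and for $\lambda$ in compact subsets of $(0,\infty)$.*

*(i) $\Lambda_\lambda(t\ell)=m^{-2J_\lambda(t)+o(1)}$, and hence $Q_\lambda(t\ell)=m^{-J_\lambda(t)+o(1)}$.*

*(ii) $\sum_{k\ge N}e^{-2s(k-N)}\xi_k(t\ell)^2\le m^{-2J_*(t)+o(1)}$.*

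*(iii) If $|t|\ge b\cosh s$, then $\sum_{k<N}e^{-2s(k-N)}\xi_k(t\ell)^2\le m^{-2J_1(t)+o(1)}$.*

*(iv) There is a constant $T\ge\max\{2,b\cosh s\}$ such that, for large $m$ and $|v|\ge T\ell$, both $\Lambda_1(v)^{1/2}$ and $(1+|v|)Q_1(v)$ are at most $g(v)/m$.*

**Proof.** Each sum is bounded term by term by (S.3). We may use any $u>0$ for (i), any $u\le s$ for (ii), and any $u\ge s$ for (iii). Choose the maximizing $u$, replaced by $1/L$ if it is smaller than $1/L$. This proves the upper bounds.

For the lower bound in (i), let $u_0$ be the maximizer in $J_\lambda(t)$, and put $u=u_0+\delta$ with $\delta>0$ fixed. Consider the probability distribution on $k$ proportional to $e^{-2uk}\xi_k(t\ell)^2$. Differentiating the logarithm of (S.3) in $u$ shows that its variance is $O(N)$ and its mean is
$$\bar k=N(t/b)^2/\cosh^2u+O(1)\le\lambda N/\cosh^2\delta+O(1).$$
By Chebyshev's inequality, half of its mass lies within $O(\sqrt N)$ of $\bar k$, and hence below $\lambda N$. Therefore
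$$\Lambda_\lambda(t\ell)\ge\tfrac12e^{2u\{\bar k-O(\sqrt N)\}}\sum_ke^{-2uk}\xi_k(t\ell)^2=m^{(t/b)^2(u/\cosh^2u-\tanh u)/s+o(1)}.$$
As $\delta\downarrow0$, the exponent tends uniformly to $-2J_\lambda(t)$. The statement about $Q_\lambda$ follows from $2J_{\lambda/2}(t/\sqrt2)=J_\lambda(t)$.

For (iv), take $u=3s$ in (S.3). Both $\Lambda_1^{1/2}$ and $Q_1$ are at most $Cm^{3/2}\exp(-\frac12\kappa_1^2v^2\tanh3s)$. Now use $\kappa_1^2\tanh3s>\kappa_1^2\tanh2s=1/a$. ∎

## S.3 Construction of the test functions

For $Q=\sum_{k<\lambda N+1}\omega_k\xi_k$, define $f_Q=C_0^{-1}p^{-1/2}\sum_k\omega_ke^{sk}\zeta_k$. By (S.2) and Cauchy–Schwarz,
$$f_Q*\phi=Q/g,\qquad\int f_Qp=\int Q,\qquad\int f_Q^2p\le Cm^\lambda\|Q\|_2^2,\qquad|f_Q|\le Cm^\lambda\|Q\|_2.\tag{S.4}$$
The function $Q_1$ is nonnegative. It equals $e^{-\kappa_1^2v^2/2}$ times a polynomial of degree less than $N$, so it has the above form with $\lambda=1$. Its supremum and its integral are $O(L)$. Hence $f^{(1)}=1+f_{Q_1}$ satisfies
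$$f^{(1)}*\phi=1+Q_1/g,\qquad\int f^{(1)}p=m^{o(1)},\qquad\sup|f^{(1)}|+\int(f^{(1)})^2p\le m^{1+o(1)}.\tag{S.5}$$

**Lemma S.2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for large $m$, some $f$ satisfies $|f|\le m^{-\eta}$, $m\int(f+f^2)p\le m^{-\eta}$, and*
$$(f*\phi)(v)\ge m^\eta\,1\{|v|>(c+\varepsilon)\ell\}\,\mathbb P(|v+Z|\le L^{1/4})\quad\text{for all }v.$$

**Proof.** Write $v=t\ell$. The probability on the right is $m^{-t^2+o(1)}$ for $|t|\le T$, and at most $m^{-3}$ for $|t|\ge T$. It therefore suffices to obtain $f*\phi\ge m^{-2}$ everywhere, and $f*\phi\ge m^{-t^2+2\eta}$ for $c+\varepsilon\le|t|\le T$.

*Case 1: $c\le b\cosh s$.* Here $\Psi_1(c)=\Psi(c)=0$. So $\Psi_1(t)\le-\varepsilon^2(1-\tanh s)$ for $|t|\ge c+\varepsilon$. By Lemma S.1(i), for $|t|\le T$,
$$(Q_1/g)(t\ell)=m^{t^2/a-J_1(t)+o(1)}=m^{1-t^2-\Psi_1(t)+o(1)}.$$
By (S.5), $f=m^{-1-2\eta}f^{(1)}$ has all the required properties when $\eta$ is small.

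*Case 2: $c>b\cosh s$.* Here $4c^2=1+\rho$. Let $I=\{y:0\le|y|-\ell/(2c)\le1\}$ and $\omega_k=\int_I\zeta_k$, so that $\sum\omega_k^2=2$. Put
$$f^{(2)}=\sqrt{m/p}\,\Big(1_I-\sum_{k<N}\omega_k\zeta_k\Big),\qquad G=\big(\sqrt{m/p}\;1_I\big)*\phi\ge0.$$
Clearly $\int(f^{(2)})^2p\le2m$. Since $p\ge1/m$ on $I$, the second identity in (S.2) gives $|f^{(2)}|\le Cm$. The first identity gives
$$g\cdot(f^{(2)}*\phi)=C_0\sum_{k\ge N}e^{-s(k-N)}\omega_k\xi_k=gG-C_0\sum_{k<N}e^{-s(k-N)}\omega_k\xi_k.\tag{S.6}$$
Integrating the middle expression shows that $|\int f^{(2)}p|\le C\sqrt L$.

We bound the sums in (S.6) by Cauchy–Schwarz and Lemma S.1.

- For $|t|\le b\cosh s$, the sum over $k\ge N$ is at most $m^{o(1)}Q_1$ in absolute value, by (i) and (ii).
- For $b\cosh s\le|t|\le T$, the sum over $k<N$ has the same bound, by (i) and (iii).
- For $|t|\ge T$, the sum over $k<N$ is at most $\sqrt{2m\Lambda_1}=o(g)$ in absolute value, by (iv).

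Hence $f=m^{-1-3\eta}(f^{(2)}+m^\eta f^{(1)})$ satisfies
$$f*\phi\ge m^{-1-3\eta}\big(1+G\cdot1\{|t|\ge b\cosh s\}\big)$$
everywhere. With $y_0=1/(2c)$, direct integration gives, for $|t|\le T$,
$$G(t\ell)=m^{1/2+(1-\rho)y_0^2/2-(|t|-y_0)^2+o(1)}=m^{|t|/c-t^2+o(1)}.$$
For $|t|\ge c+\varepsilon$ we have $|t|/c\ge1+\varepsilon$, so the required lower bounds hold when $\eta$ is small. The upper bounds follow from (S.5) and the bounds on $f^{(2)}$. ∎

**Lemma S.3.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for large $m$ and $0\le t\le b-3\varepsilon$, some $f$ satisfies $|f|\le1/2$, $m\int f^2p\le1$, $m\int fp\ge m^\eta$, and*
$$(f*\phi)(v)\le m^{(t+3\varepsilon)^2/a-1}\,1\{v>t\ell\}\quad\text{for all }v.$$

**Proof.** Let $\lambda=(t+\varepsilon)^2/b^2$, which is bounded away from $0$ and $1$. Let $\chi$ be the sum of the $\xi_k$ over $\lambda N/2-\sqrt N\le k<\lambda N/2$, normalized to have unit $L^2$ norm. The recurrence gives
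$$\int w\chi(w)^2dw\sim\sqrt{\lambda N}/\kappa_1=(t+\varepsilon)\ell/\sqrt2.$$
Put $Q(v)=(v-t\ell)\chi(v/\sqrt2)^2$. Then (S.4) applies to $Q$, and $\int Q\sim\sqrt2\,\varepsilon\ell$. Also $Q\le0$ for $v\le t\ell$. By Cauchy–Schwarz, $|Q|\le|v-t\ell|\,Q_\lambda$. With Lemma S.1(iv), this gives $\sup|Q|+\|Q\|_2\le m^{o(1)}$.

We have $J_\lambda(x)>J_1(x)$ for all $x>t+\varepsilon$. Indeed, if $x\le b$ then $J_1(x)=0<J_\lambda(x)$, and if $x>b$ then the maximizer in $J_1$ is positive. By compactness and Lemma S.1(i) and (iv), there is $\eta'>0$ such that
$$Q(v)\le m^{-\eta'}\{Q_1(v)+g(v)\}\qquad\text{for }v\ge(t+2\varepsilon)\ell.$$

Take $f=m^{\eta-1}(f_Q-m^{-\eta'}f^{(1)})$. Then $f*\phi\le0$ outside the interval $(t\ell,(t+2\varepsilon)\ell)$. Inside it, $f*\phi\le m^{\eta-1+(t+2\varepsilon)^2/a+o(1)}$. By (S.4) and (S.5), all the claims hold once $3\eta\le\min\{\eta',1-\lambda,\varepsilon^2/a\}$. ∎

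## S.4 Priors that the data cannot distinguish from the linking model

For a measure $\Gamma$, write $\mathcal D(\Gamma)=\int(\Gamma*\phi-p)^2/p$.

**Lemma S.4.** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ such that, for large $m$, there are symmetric probability measures $\Gamma$ with $\mathcal D(\Gamma)\le m^{-1-\eta}$ of each of the following kinds.*

*(a) With $t=c-\varepsilon$, the measure $\Gamma$ has atoms of mass at least $m^{t^2-1+\eta}$ at $\pm t\ell$.*

*(b) Given $b+\varepsilon\le t'\le t''$ and $0\le w\le m^{-t''^2/a}$, the measure $\Gamma$ consists of a density $(1+o(1))g$ on $[-t'\ell,t'\ell]$ and atoms of mass $(1+o(1))w$ at $\pm t''\ell$.*

**Proof.** Let $\nu$ be a signed measure made of a bounded density and finitely many atoms. For $\Gamma=g\cdot(dv+\nu)$, (S.2) gives
$$\mathcal D(\Gamma)=C_0^2\sum_ke^{-2sk}\Big(\int\xi_k\,d\nu\Big)^2.\tag{S.7}$$
The total mass of $\Gamma$ is $1+O(\mathcal D^{1/2})$, so when $\mathcal D$ is small, normalization increases it by at most a constant factor. Symmetrization does not increase $\mathcal D$. It therefore suffices to construct nonnegative measures $\Gamma$.

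(a) Take
$$\nu=m^{J_*(t)-\eta}\Big\{\delta_{t\ell}-\sum_{k<N}\xi_k(t\ell)\xi_k(v)\,dv\Big\}.$$
The sum is at most $C\sqrt{N\Lambda_1(t\ell)}$ in absolute value. Since $J_1\ge J_*$, the density of $\nu$ is bounded by $m^{-\eta+o(1)}$, and so $\Gamma\ge0$.

The terms of (S.7) with $k<N$ vanish. Lemma S.1(ii) then gives $\mathcal D(\Gamma)\le m^{-1-2\eta+o(1)}$. The atom has mass
$$m^{J_*(t)-\eta-t^2/a+o(1)}=m^{t^2-1+\Psi(t)-\eta+o(1)}.$$
Since $\Psi(t)\ge\varepsilon^2(1-\tanh s)$, a small $\eta$ suffices.

(b) Choose $\eta$ so that $\lambda=1+2\eta$ satisfies $b\sqrt\lambda\le b+\varepsilon/2$. Let $I=[-t'\ell,t'\ell]$ and
$$\nu_0=\frac w{g(t''\ell)}(\delta_{t''\ell}+\delta_{-t''\ell})-1_{I^c}\,dv.$$
The atoms of $\nu_0$ have bounded mass. Taking a small fixed $u$ in (S.3) gives $\Lambda_\lambda(x\ell)\le Cm^{-\eta'x^2}$ for $|x|\ge b+\varepsilon$, with some $\eta'>0$. So for $j,k<\lambda N$, both $\int\xi_k\,d\nu_0$ and $\int_I\xi_j\xi_k-1\{j=k\}$ are bounded by a fixed negative power of $m$.

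Consider the $O(L)$ linear equations
$$\int_IR\,\xi_k=-\int\xi_k\,d\nu_0,\qquad k<\lambda N,$$
for $R$ in the span of these $\xi_k$. Their matrix tends to the identity in operator norm, so they have a solution with $\sup|R|=o(1)$. Set $\nu=\nu_0+1_IR\,dv$. Then $\Gamma$ is nonnegative and has the stated form. The terms of (S.7) with $k<\lambda N$ vanish, and $|\int\xi_k\,d\nu|\le C\sqrt{k+1}$ for all $k$. Hence $\mathcal D(\Gamma)\le CLm^{-1-2\eta}$. ∎

We now return to general variances, with $\mathbb P$ denoting the law under (1) and (2). Let $\Gamma_i$ be symmetric laws with $\max_i\mathcal D(\Gamma_i)=o(1/m)$, where $\mathcal D(\Gamma_i)$ is computed at $a=a_i$. Let $\tilde{\mathbb P}$ be the law obtained by replacing (2) with $\theta_i=\mu_i+\sigma_iV_i$, for independent $V_i\sim\Gamma_i$.

**Lemma S.5.** *Suppose the sets $B_i$ satisfy*
$$\omega_m:=\min_i\inf_{|y|\le L^{1/4}}m\int_{B_i}\phi(y-v)\,\Gamma_i(dv)\to\infty.\tag{S.8}$$
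*Let $E^+$ and $E^-$ be sets of areas determined by the data. Say that a hit occurs if $V_i\in B_i$ for some $i\in E^+$, or $-V_i\in B_i$ for some $i\in E^-$. Then for every $\varepsilon>0$,*
$$\mathbb P(|E^+\cup E^-|\ge\varepsilon m)\le\tilde{\mathbb P}(\text{hit})+o(1).$$

**Proof.** The chi-squared divergence between the two laws of $\mathbf Y$ is $\prod_i\{1+\mathcal D(\Gamma_i)\}-1=o(1)$. So their total variation distance tends to zero. Under either law, with probability tending to one, fewer than $\varepsilon m/2$ areas have $|Y_i-\mu_i|>\sigma_iL^{1/4}$.

Under $\tilde{\mathbb P}$, the $V_i$ are independent given $\mathbf Y$. Since $\Gamma_i*\phi\le1$, each remaining area gives posterior probability at least $\omega_m/m$ to each of $B_i$ and $-B_i$. If $|E^+\cup E^-|\ge\varepsilon m$, the conditional probability of no hit is therefore at most $e^{-\varepsilon\omega_m/2}$. ∎

## S.5 Proofs of the theorems

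We first record how to pass from the fitted model to the true one. Normalize so that $\mathbf X^T\mathbf X$ is the identity. Then $|\mathbf x_i|^2=O(1/m)$, and by Chebyshev's inequality a random split makes both $\mathbf X_k^T\mathbf X_k$ tend to half the identity. The eigenvalues for the chosen split are therefore bounded away from zero. It follows that
$$\sum_i(\hat\mu_i-\mu_i)^2=O_P(1),\qquad\hat A-A=O_P(m^{-1/2}).$$

Condition on the data outside $S$, and let $\hat{\mathbb P}$ make the $e_j$, $j\in S$, independent with densities $\hat p_j$. The Kullback–Leibler divergence of the true conditional law from $\hat{\mathbb P}$ is $\mathrm{KL}=O_P(1)$. The true conditional probability of an event $B$ is at most $(\mathrm{KL}+\log2)/\log\{1/\hat{\mathbb P}(B)\}$. So events whose fitted probability tends to zero also have true probability tending to zero.

**Proof of Theorem 4.1(a) and (b).** For (a), (4) implies $\int f_j\hat p_j\ge0$. Hence $\hat{\mathbb E}W_S\ge1-1/L$ and $\hat{\mathbb E}W_S^2\le e^{1/L}$. Thus $\hat{\mathbb P}(W_S<1/2)=O(1/L)$, and both halves pass the test with probability tending to one.

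By Lemma S.2 and the continuity of $c$, with probability tending to one, $h_i\le\{c(a_i)+\varepsilon/2\}\ell$ for all $i$. Most areas have $|e_i|\le L^{1/4}$, and $\max_i|\hat\mu_i-\mu_i|=O_P(1)$. This proves (a).

For (b), take $\Gamma_i$ from Lemma S.4(a), and let $B_i$ be its positive atom. Then $\omega_m\ge m^{\eta-o(1)}$. Let $E^\pm$ consist of the areas for which $\mathcal I_i$ omits the point $\mu_i\pm\{c(a_i)-\varepsilon\}\sigma_i\ell$. A hit is a failure of coverage. By honesty it has $\tilde{\mathbb P}$-probability at most $\alpha$, and Lemma S.5 applies. ∎

**Proof of Theorem 4.2.** Let $\hat M(x)=\#\{j:Y_j\le x\}$. We first show that, for all constants $C,\delta>0$, most areas satisfy
$$\sup_{|t|\le C}|\hat M(\mu_i+t\ell)-M(\mu_i)-tn_i|\le\delta n_i.\tag{S.9}$$
Fix $t$ and $\delta'>0$. Put $y_j=Y_j-\mu_j$ and
$$U_i=\#\{j:|y_j|>\delta'\ell,\ |\mu_j-\mu_i|\le|y_j|+|t|\ell\}.$$
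Then
$$M(\mu_i+(t-\delta')\ell)-U_i\le\hat M(\mu_i+t\ell)\le M(\mu_i+(t+\delta')\ell)+U_i.$$
The sum of $1/n_i$ over the $\mu_i$ in any interval of length $\ell$ is at most $2$. Therefore
$$\mathbb E\sum_iU_i/n_i\le\sum_j\mathbb E\big[(4|y_j|/\ell+4|t|+2)\,1\{|y_j|>\delta'\ell\}\big]=o(m).$$
Assumption-B gives (S.9) at each fixed $t$. Monotonicity and a finite grid give the supremum.

Now take $d=\lceil\delta\ell\rceil$, so that $\pi_0=\Phi(-d)\le m^{-\delta^2}$. The bound $\mathbb P\{\mathrm{Bin}(k,\pi_0)\ge q\}\le(ek\pi_0/q)^q$ shows that, for large $m$,
$$q_d(k)\le ek\,m^{-\delta^2/2}+8/\delta^2+1.$$
By (S.9), $k_i\le Cn_i$ for most areas. Since $n_i$ is large for most areas, they satisfy $q_d(k_i)\le\delta n_i$. As $\delta$ is arbitrary, it follows that for every $C,\delta>0$, most areas satisfy
$$F_i^-(\mu_i+t\ell)\ge M(\mu_i)+(t-\delta)n_i,\qquad F_i^+(\mu_i+t\ell)\le M(\mu_i)+(t+\delta)n_i\tag{S.10}$$
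for all $|t|\le C$. Together with Theorem 4.1(a), this proves (a).

For (b), use Lemma S.4(a) with $\varepsilon/2$, and put $x_i^\pm=\mu_i\pm\{c(a_i)-\varepsilon/2\}\sigma_i\ell$. Let
$$E^+=\{i:\sup\mathcal R_i<F_i^-(x_i^+)\},\qquad E^-=\{i:\inf\mathcal R_i>F_i^+(x_i^-)\}.$$
A hit implies that either coverage or the event in (S.1) fails. So $\tilde{\mathbb P}(\text{hit})\le\alpha+\alpha/m$. Apply Lemma S.5 with $\varepsilon/2$. By (S.10), all but $o_P(m)$ of the areas outside $E^+\cup E^-$ have the stated inclusion. ∎

**Proof of Theorem 4.3.** Put $t_i^\circ=\sqrt{\rho_iD_i}$. Then
$$\frac1{(t_i^\circ)^2}=\frac1A+\frac1{D_i},\qquad1-\frac{(t_i^\circ)^2}A=\rho_i,\qquad\gamma_i=\frac{\min(t_*,t_i^\circ)^2}{D_i}.$$

(a) Fix $t\in(0,t_*)$ and $\gamma\in(0,1-t^2/A)$, and let $r=\lceil m^\gamma\rceil$. For small $\delta>0$, one of the two halves $S$ contains a positive fraction of areas with $D_j\le D_*+\delta$. For these areas, apply Lemma S.3 with variance ratio $\hat a_j$, threshold $t/\sigma_j$ and a sufficiently small tolerance. Take $f_j=0$ for the other areas. With probability tending to one, this shows that (5) is feasible with $h=\lfloor t\ell\rfloor$.

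For the functions actually selected, the logarithm of the product is at least $\sum f_j(e_j)-\sum f_j(e_j)^2$. By (5) and the Chebyshev and Markov inequalities, this exceeds $L^2/2$ with fitted probability $1-O(L^{-2})$. So with probability tending to one, a pair $(r,\tau)$ is declared with $\tau\ge\max_j\mu_j+(t-o_P(1))\ell$.

Since $z_r\sim\sqrt\gamma\,\ell$, this declaration removes the top $r$ ranks from all but $o_P(m)$ of the areas for which $t-\sqrt{\gamma D_i}$ exceeds a fixed positive constant.

For a given value of $D_i$, choose $t$ just below $\min(t_*,t_i^\circ)$ and $\gamma$ just below $t^2/D_i$. Then $\gamma>\gamma_i-\varepsilon$. Also $\gamma<1-t^2/A$, because $t<t_i^\circ$. These inequalities are strict, so by compactness finitely many pairs $(t,\gamma)$ serve all of $[D_*,D^*]$. The bottom ranks are symmetric.

(b) The quantity $D\,b(A/D)^2=A\tanh(2s)/(2s)$ decreases in $D$, so $\sigma_ib(a_i)\le t_*$ for all $i$. Fix a small $\delta>0$. By Lemma S.4(b), we may take the continuous part of the law of $\sigma_iV_i$ to be supported on $[-(t_*+\delta)\ell,(t_*+\delta)\ell]$ for every $i$. We treat two types of area differently.

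*Type 1: $t_i^\circ\ge t_*+3\delta$.* Put $t_i=t_*+\delta(1+D_i/D^*)$. Give $\sigma_iV_i$ atoms at $\pm t_i\ell$, with $w=m^{t_i^2/D_i-1+\eta}$. Since $t_i\le t_i^\circ-\delta$, the requirement $w\le m^{-t_i^2/A}$ holds for a small fixed $\eta\in(0,\delta)$.

*Type 2: $t_i^\circ<t_*+3\delta$.* Use no atoms, and put $t_i=\min(t_*,t_i^\circ)-\delta$.

Let $B_i=[t_i\ell/\sigma_i,\infty)$. The quantity in (S.8) is at least $m^{\eta-o(1)}$ for type 1, and at least $m^{1-(t_i/t_i^\circ)^2-o(1)}$ for type 2. So (S.8) holds.

Let $\Delta=\max_j\mu_j-\min_j\mu_j$ and $N_i=\#\{j:\sigma_jV_j\ge t_i\ell-\Delta\}$. If $V_i\in B_i$, then $\check r_i>m-N_i$. We claim that for large $m$,
$$\tilde{\mathbb E}N_i\le m^{\gamma_i+C\delta},$$
with $C$ independent of $i$ and $\delta$.

If $i$ has type 1, only atoms of areas with $D_j\ge D_i-o(1)$ contribute to $N_i$. Each has mass at most $m^{t_*^2/D_i-1+C\delta}$, and $\gamma_i=t_*^2/D_i$. If $i$ has type 2, use $\tilde{\mathbb P}(\sigma_jV_j\ge t\ell)\le Cm^{-t^2/A}$ for $t\ge0$. The claim then follows from $t_i\ge t_i^\circ-4\delta$ and $\rho_i\le\gamma_i+C\delta$.

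Group the areas into finitely many classes according to $\lceil\gamma_i/\delta\rceil$. In each class, apply Markov's inequality to the area with the smallest $t_i$, whose $N_i$ is the largest. If $\delta$ is small enough, then with $\tilde{\mathbb P}$-probability tending to one, $N_i\le m^{\gamma_i+\varepsilon}$ for all $i$. The same holds at the bottom.

Finally, let $E^+=\{i:\sup\mathcal R_i<m-m^{\gamma_i+\varepsilon}\}$ and $E^-=\{i:\inf\mathcal R_i>m^{\gamma_i+\varepsilon}\}$. On the event just described, a hit is a failure of coverage. Lemma S.5 completes the proof. ∎

**Proof of Proposition 4.1.** The posterior Bonferroni intervals
$$\mu_i+\rho_i(Y_i-\mu_i)\pm\sqrt{\rho_i}\,\sigma_i\Phi^{-1}(1-\alpha/(4m))$$
cover with probability at least $1-\alpha/2$ and attain the stated limit for the means. By (S.1) and (S.10), applying $F_i^\mp$ to their endpoints attains the limit for ranks under Assumption-B.

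For Assumption-C, binomial concentration and monotonicity give
$$\#\{j:\theta_j-\mu_j>t\ell\}=m^{1-t^2/A+o_P(1)},\tag{S.11}$$
uniformly on compact subsets of $0<t<\sqrt A$. So for most areas, $m^{\rho_i+o_P(1)}$ of the means lie above the posterior interval. For large $m$, the remaining error probability $\alpha/2$ allows us to remove $m^{\rho_i-o(1)}$ top ranks from these areas, and likewise at the bottom.

For the lower bounds, apply Lemma S.5 with $\Gamma_i=N(0,a_i)$ and $B_i=[(\sqrt{\rho_i}-\delta)\ell,\infty)$, where $\delta>0$ is small. These satisfy (S.8). Now $\tilde{\mathbb P}=\mathbb P$, so coverage on average suffices to bound the probability of a hit. For the means, let $E^\pm$ consist of the areas whose intervals stop short of $\mu_i\pm(\sqrt{\rho_i}-\delta)\sigma_i\ell$. For ranks, define $E^\pm$ as in the two preceding proofs, using (S.10) under Assumption-B and (S.11) under Assumption-C. ∎
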